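# The Cramér zone of asymptotic equivalence on Sobolev classes of densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare a sample of size $n$ from a density $f$ on $[0,1)^d$ with the white noise model $dY=2\sqrt f\,dx+n^{-1/2}dW$. Probabilities are to be reproduced up to a factor $e^\varepsilon$ and an additive error $e^{-t}$. The densities have a fixed positive lower bound and lie in a ball of the Sobolev space $W_p^\beta$, with $2\le p\le\infty$ and $\beta>d/2$. For $t$ between $3\log n$ and a small multiple of $n$, we find the exact order of the smallest possible $\varepsilon$, in both directions. It tends to zero if and only if $t=o(n^\alpha)$, for an explicit exponent that equals $(2\beta-d)/(6\beta-d)$ when $p=2$. Consequently, on these classes, exact minimax and exact adaptive constants agree in the two models for all losses bounded by a power of $n$.

**Keywords** Density estimation, asymptotic equivalence, exact adaptive constants, unbounded loss, moderate deviations

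**MSC (2020):** Primary 62B15; secondary 62G07, 62G20, 60F10.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $f$ on $I=[0,1)^d$. Fix $2\le p\le\infty$, $\beta>d/2$, $L>1$ and $0<\rho<1$. Write $\|\cdot\|_{\beta,p}$ for the norm of $W^\beta_p(I)$, normalized so that $\|1\|_{\beta,p}=1$. For non-integer $\beta$ this is the Slobodeckij norm, or the Hölder norm if $p=\infty$. Our classes are

$$\Sigma^+=\{f:\ \|f\|_{\beta,p}\le L,\ f\ge\rho\},\qquad \Sigma=\Big\{f\in\Sigma^+:\ \int_I f=1\Big\}.$$

We denote by $\mathcal D_n$ the experiment given by the sample, and by $\mathcal G_n$ the experiment in which one observes

$$dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}dW(x),\qquad x\in I,$$

where $dW$ is standard Gaussian white noise.

Exact constants for adaptive estimation at a point were found in white noise by Lepski and Spokoiny [10], Tsybakov [19], and Klemelä and Tsybakov [8]. Butucea [5] solved the problem for Sobolev densities on the line. Her constant has the form of Tsybakov's, with noise variance $f(x_0)/n$, but it required a separate proof. One would like to know whether such agreement is automatic, and for which losses.

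For bounded losses the answer comes from Le Cam's theory. In dimension one, Nussbaum [13] proved that $\mathcal D_n$ and $\mathcal G_n$ are asymptotically equivalent on Hölder classes with $\beta>1/2$. Brown and Zhang [4] showed that this fails at $\beta=1/2$. Brown, Carter, Low and Zhang [3] gave explicit maps, under conditions which require $\beta\ge3/4$ when $p=2$. For Hölder classes with $d=1$ and $1/2<\beta\le1$, Ray and Schmidt-Hieber [15] found that the Le Cam distance has the order

$$\sigma_n=n^{-\frac{\beta-d/2}{2\beta+d}}.$$

These theorems do not yield exact adaptive risks. The normalized loss in [5] takes values as large as a power of $n$, and the constant is decided by events of polynomially small probability. An additive error of order $\sigma_n$ in probabilities is then too large. What is needed is a small *relative* error far into the tails. Puhalskii and Spokoiny [14] developed a decision theory for large deviations on the logarithmic scale, and Ermakov [7] proved sharp moderate deviation bounds in parametric estimation. We know of no earlier comparison of $\mathcal D_n$ and $\mathcal G_n$ with vanishing relative error in the tails, valid for all decision problems.

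In this paper we determine the best such comparison. Put

$$s=\beta-\frac dp,\qquad \psi_n(t)=\Big(\frac tn\Big)^{\frac{s}{2s+d}},\qquad r_n(t)=\sqrt t\,\sigma_n+t\,\psi_n(t).\tag{1.1}$$

For $3\log n\le t\le c_0n$, with $c_0$ a small constant, each experiment simulates the other with additive error $e^{-t}$ and multiplicative error $e^{Cr_n(t)}$. The order $r_n(t)$ cannot be improved. When $d=1$ and $p=2$, the quantity $\psi_n(\log n)$ is precisely the adaptive pointwise rate of [5].

Several ingredients are borrowed. Sample splitting and the coupling of likelihood processes follow [13]. Conditional quantile coupling goes back to Komlós, Major and Tusnády [9]; see Zaitsev [20] for vectors, and [3, 15] for its use with Haar functions. We apply it to a weighted form of Alpert's basis [1]. The preliminary estimator follows Nemirovski's idea [12] of fitting the data at all scales. Poissonization by adding simulated points appears in [3, 11]. The use of a non-uniform product prior in Section 6.2 comes from [15].

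## 2 Results

The inequality in the next definition is the one used in approximate differential privacy [6].

**Definition 2.1** *Let $\mathcal E=(P_f)$ and $\mathcal F=(P'_f)$ have the same parameter set, and let $t\ge0$. The **deficiency at depth** $t$, written $\varepsilon_t(\mathcal E,\mathcal F)$, is the infimum of the $\varepsilon\ge0$ for which some Markov kernel $\mathsf K$ satisfies*

$$\mathsf KP_f(A)\le e^{\varepsilon}P'_f(A)+e^{-t}\qquad\text{for all } f \text{ and all events } A.\tag{2.1}$$

The deficiency is nondecreasing in $t$. Integration over level sets extends (2.1) to functions with values in $[0,1]$. Hence every procedure $\delta$ in $\mathcal F$ gives a procedure $\delta\circ\mathsf K$ in $\mathcal E$ such that, for all $f$ and all losses with values in $[0,w_{\max}]$,

$$\operatorname{Risk}_{\mathcal E}(\delta\circ\mathsf K,f)\le e^\varepsilon\operatorname{Risk}_{\mathcal F}(\delta,f)+e^{-t}w_{\max}.\tag{2.2}$$

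### 2.1 The transfer procedure

Let $\mathcal P_n$ be the experiment given by a Poisson process on $I$ with intensity $nf$. Let $\mathcal Q_j$ be the set of dyadic cubes of side $h_j=2^{-j}$. Put $M_j=2^{jd}$ and $N_j=n/M_j$. A *polynomial* will always have total degree at most $\ell=\lceil\beta\rceil$.

*First step.* We turn the sample into a Poisson process and split it into two independent halves. One half provides a preliminary estimator $g\in\Sigma^+$, constructed in Lemma 3.3.

*Second step.* We define a transformation on one cube. Let $I_1,\dots,I_{2^d}$ be the dyadic children of $I$. Let $e_1,\dots,e_k$ list first the $k_0$ monomials $x^\nu$, and then the functions $x^\nu 1_{I_l}$ with $l<2^d$. They form a basis of the functions that are polynomial on each child. Gram–Schmidt orthonormalization in $\mathbb L_2(g\,dx)$ gives $\phi_1,\dots,\phi_k$.

For a Poisson process $X$ with intensity $Ng$, set

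$$S_i=N^{-1/2}\int\phi_i\,(dX-Ng\,dx).$$

Let $\Omega$ be the event that every child contains at least $k_1$ points, and let $\Omega_i=\Omega\cap\{|S_i|\le c_2\sqrt N\}$. The constants $k_1,c_2$ are chosen in Section 4.1. Let $\mathsf F_i$ be the conditional distribution function of $S_i$ given $(S_{<i},1_\Omega,1_{\Omega_i})$. With independent uniform variables $U_i$ and the standard normal distribution function $\Phi$, put

$$Z_i=\Phi^{-1}\big((1-U_i)\mathsf F_i(S_i-)+U_i\mathsf F_i(S_i)\big).\tag{2.3}$$

The variable $Z_i$ is standard normal given $(S_{<i},1_\Omega,U_{<i})$, and these variables determine $Z_{<i}$. Therefore

$$Z\sim N(0,\mathrm{Id}_k),\qquad Z_{>k_0}\text{ is independent of }S_{\le k_0}.\tag{2.4}$$

The same map, computed from $g$, is applied whatever the true intensity is.

*Third step.* To transform $\mathcal P_n$, rescale each $Q\in\mathcal Q_j$ to $I$ and take $N=N_j$. This gives functions $\phi_{Q,i}$ supported on $Q$, which we normalize in $\mathbb L_2(g\,dx)$. Retain the indices $(Q,i)$ with $i>k_0$ or $Q=I$. The retained functions form an orthonormal basis.

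Let $J$ be the last level with $N_J\ge N_*$, where $N_*$ is a large constant. For $j\le J$, define $S_{Q,i}$ and $Z_{Q,i}$ by the second step, with fresh uniforms for each cube. For $j>J$, draw the $Z_{Q,i}$ as independent standard normals. The output is the process $Y$ whose retained coordinates are

$$\sqrt n\int\phi_{Q,i}\sqrt g\,(dY-2\sqrt g\,dx)=Z_{Q,i}.\tag{2.5}$$

We treat one half of the data in this way. We then estimate $f$ from the Gaussian output and treat the other half.

### 2.2 Statement of results

Constants depend only on $d,\beta,p,L,\rho$. A *finite problem* consists of a prior on finitely many points of $\Sigma$, a finite decision set, and a loss with values in $[0,1]$. Its Bayes risk in $\mathcal E$ is denoted by $\mathfrak B(\mathcal E)$.

**Theorem 2.2** *Let the parameter set be $\Sigma$, and let $(\mathcal E,\mathcal F)$ be either $(\mathcal D_n,\mathcal G_n)$ or $(\mathcal G_n,\mathcal D_n)$. There are positive constants $n_0,c_0,c,C$ such that, for $n\ge n_0$ and $3\log n\le t\le c_0n$,*

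$$c\,r_n(t)\le\varepsilon_t(\mathcal E,\mathcal F)\le C\,r_n(t).\tag{2.6}$$

*Moreover, $\varepsilon\ge c\,r_n(t)$ for every $\varepsilon\ge0$ that satisfies*

$$\mathfrak B(\mathcal E)\le e^\varepsilon\mathfrak B(\mathcal F)+e^{-t}\quad\text{in all finite problems}.\tag{2.7}$$

The last assertion shows that nothing is gained by letting the transfer depend on the loss. From (2.6) and monotonicity in $t$ we obtain the zone of exact equivalence.

**Corollary 2.3** *In either direction, $\varepsilon_{t_n}\to0$ on $\Sigma$ if and only if*

$$t_n=o(n^\alpha),\qquad \alpha=\min\Big\{\frac{2\beta-d}{2\beta+d},\ \frac{s}{3s+d}\Big\}.$$

For $p=2$, the second term is always the smaller one and equals $(2\beta-d)/(6\beta-d)$. For Hölder classes, the two terms cross at $\beta=d(1+\sqrt5)/4$. As $\beta\to\infty$, we have $\alpha\to1/3$. This is Cramér's classical zone of $o(n^{1/6})$ standard deviations.

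**Corollary 2.4** *Let $\mathcal R^D_n$ and $\mathcal R^G_n$ be the minimax risks, or the Bayes risks, of any decision problem on a subset of $\Sigma$ with loss in $[0,1]$. Suppose that $n\ge n_0$, that $3\log n\le t\le c_0n/2$, and that one of the risks is at least $e^{-t}$. Then*

$$\big|\log(\mathcal R^D_n/\mathcal R^G_n)\big|\le C\,r_n(t).$$

**Proof.** By (2.2) at depth $2t$, the larger risk times $1-e^{-t}$ is at most $e^{Cr_n(t)}$ times the smaller. Also $e^{-t}\le r_n(t)$. □

Since $r_n(t)=o(t)$ when $t=o(n)$, the error exponents agree throughout the moderate deviation range.

To apply this to adaptation, take any subclasses $\Sigma_{n,\nu}\subset\Sigma$, any normalizations $w_{n,\nu}(f)\ge n^{-A}$, and fixed $A,q>0$. In each model put

$$\mathcal R_n=\inf_{\hat f}\ \sup_\nu\ \sup_{f\in\Sigma_{n,\nu}}E_f\big[w_{n,\nu}(f)^{-q}\,|\hat f(x_0)-f(x_0)|^q\big].$$

Estimators may be truncated, so the loss is $O(n^{Aq})$. Suppose that one of the two risks is at least $n^{-A}$. Corollary 2.4 with $t\asymp\log n$ gives

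$$\mathcal R_n^D=\mathcal R_n^G\,\big(1+O(\sigma_n\sqrt{\log n})\big).\tag{2.8}$$

Thus the exact adaptive constants agree, as do all corrections of logarithmic order. The same argument applies to any $\mathbb L_{p'}$ norm of $\hat f-f$. The kernels use only the largest class $\Sigma$, so adaptivity is preserved.

The transfer also has a local form.

**Theorem 2.5** *Let $\Sigma^{\rm loc}$ be the set of densities on $\mathbb R^d$ whose restriction to $I$ belongs to $\Sigma^+$, and let $\mathcal G_n$ still be observed on $I$. The upper bound in (2.6) holds for $\varepsilon_t(\mathcal D_n,\mathcal G_n)$ on $\Sigma^{\rm loc}$. It holds for $\varepsilon_t(\mathcal G_n,\mathcal D_n)$ on every subfamily whose members coincide outside $I$.*

So a constant attained in white noise on $I$ is attained for densities that are smooth only on $I$. After rescaling, the first assertion covers the classes of [5] when $f(x_0)$ has a fixed positive lower bound. Unlike [5], we do not let that bound tend to zero. Some lower bound is necessary in general even for ordinary equivalence [16].

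Section 3 studies the preliminary estimator. Section 4 contains the main estimate, Theorem 4.4, which controls the coupled likelihood ratios under the true law. The upper and lower bounds are proved in Sections 5 and 6.

## 3 Auxiliary results

We write $\sigma,\psi,r$ for $\sigma_n,\psi_n(t),r_n(t)$. The constants $c,C$ may change from line to line. In Sections 3–5 we assume $n\ge n_0$ and $\log n\le t\le c_0n$. The constants $n_0,c_0$ are chosen last, so $\sigma$, $\psi$ and $r/t$ are as small as we need.

We use the following standard facts [2, 17]. Since $\beta>d/p$, the space $W_p^\beta$ embeds in a Hölder space of some order $\gamma\in(0,1)$. Products preserve bounded sets of $W^\beta_p$. So do reciprocals and square roots of functions bounded below by $\rho$. If $\Pi_j$ is the $\mathbb L_2$ projection on the functions that are polynomial on each $Q\in\mathcal Q_j$, then

$$\|F-\Pi_jF\|_2\le Ch_j^\beta\|F\|_{\beta,p},\qquad \|F-\Pi_jF\|_\infty\le Ch_j^s\|F\|_{\beta,p}.\tag{3.1}$$

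For $g\in\Sigma^+$, let $\|\cdot\|_g$ and $\Pi_j^g$ be the norm and the corresponding projection in $\mathbb L_2(g\,dx)$. A function $P$ that is polynomial on each child of $Q$ satisfies $\|P1_Q\|_\infty\le C|Q|^{-1/2}\|P1_Q\|_2$. Hence the $\Pi^g_j$ are uniformly bounded on $\mathbb L_2$ and $\mathbb L_\infty$, and they also satisfy (3.1).

We use Bernstein's inequality in two cases:

- a Poisson integral with variance at most $V$ and integrand bounded by $A$;
- a sum of independent variables bounded in modulus by $a_l\xi_l$, where $Ee^{\xi_l}\le C$, $\sum a_l^2\le V$ and $\max a_l\le A$.

In both cases, for $x\ge1$, the centered variable has $\mathbb L_x$ norm at most $C(\sqrt{xV}+xA)$. It exceeds a bound of the same form with probability at most $e^{-x}$.

We now describe the accuracy required of the preliminary estimator. For $Q\in\mathcal Q_j$, let

$$m_Q(F)=\sqrt n\,\|1_Q\Pi_{j+1}F\|_2 .$$

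This involves only $k$ linear functionals of $F$, so it is also defined for point measures and white noise. Put

$$\eta=\frac{\beta-d/2}{2\beta+d},\qquad b=2+\frac4\eta,\qquad \omega_j(x)=\min\Big\{\frac{x^b}{M_j},\frac{x^2}{t}\Big\}.$$

Call $F$ *$K$-small at level $j$* if

$$\max_{Q\in\mathcal Q_j}m_Q(F)^2\le Kt,\qquad \sum_{Q\in\mathcal Q_j}\omega_j(m_Q(F))\le K.\tag{3.2}$$

We say *small* when $K$ is a constant. If no level is named, all levels are meant.

Since $\omega_j(x+y)\le2^b(\omega_j(x)+\omega_j(y))$, sums and constant multiples of small elements are small. Any $F$ with $n\|F\|_2^2\le Ct$ is small. Let $j_1$ be the last level with $N_{j_1}\ge t$.

**Lemma 3.1** *If $\|F\|_{\beta,p}\le C$ and $F$ is small at the levels $j\le j_1$, then $F$ is small.*

**Proof.** Let $F_1=\Pi_{j_1+1}F$. By (3.1) and $2\beta>d$,
$$n\|F-F_1\|_2^2\le CN_{j_1+1}\le Ct.$$
For $j>j_1$, each $Q'\in\mathcal Q_{j_1}$ has $\lambda=M_j/M_{j_1}$ descendants $Q\in\mathcal Q_j$. They satisfy $m_Q(F_1)\le C\lambda^{-1/2}m_{Q'}(F)$. As $\lambda\,\omega_j(\lambda^{-1/2}x)\le\omega_{j_1}(x)$, the function $F_1$ is small at level $j$. □

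For a function $u$, let $u_0=\Pi_1^gu$ and $u_j=(\Pi^g_{j+1}-\Pi_j^g)u$ for $j\ge1$. Set

$$a_Q=|Q|^{-1/2}\|u_j1_Q\|_g\quad(Q\in\mathcal Q_j),\qquad A_j=\max_{Q\in\mathcal Q_j}a_Q .$$

**Lemma 3.2** *Let $g\in\Sigma^+$, and let $F$ be small with $\|F\|_{\beta,p}\le C$. Put $u=F/g$ and $m_Q=m_Q(F)$. There are sets $\mathcal H_j\subset\mathcal Q_j$ such that, with $V_j=\sum_{Q\in\mathcal Q_j\setminus\mathcal H_j}a_Q^2(1+m_Q^4)$,*

$$\sum_{Q\in\mathcal H_j}(1+m_Q^2)\le Ct,\qquad \sum_jA_j\le C\psi,\qquad \sum_j\sqrt{V_j}\le C\sigma.\tag{3.3}$$

*Furthermore,*

$$\|u\|_\infty\le C\psi,\qquad n\|u\|_4^4\le C(\sigma^2+t\psi^2).\tag{3.4}$$

**Proof.** Since $\int u\phi g=\int F\phi$ for every $\phi$, we have

$$\sqrt n\,\|1_Q\Pi^g_{j+1}u\|_g\le Cm_Q.\tag{3.5}$$

Together with (3.1), this gives

$$a_Q\le \frac{Cm_Q}{\sqrt{N_j}},\qquad a_Q\le Ch_j^s,\qquad \sum_{Q\in\mathcal Q_j}a_Q^2\le Ch_j^{2\beta-d}.$$

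Thus $A_j\le C\min\{h_j^s,\sqrt{t/N_j}\}$. These two geometric sequences cross at the value $\psi$, so $\sum_j A_j\le C\psi$.

Let $\mathcal H_j$ consist of the cubes with $m_Q>1$ and $\omega_j(m_Q)=m_Q^2/t$. Then (3.2) gives the first bound in (3.3), and also

$$\sum_{Q\in\mathcal Q_j\setminus\mathcal H_j}(1+m_Q)^b\le CM_j .$$

Put $h_*=n^{-1/(2\beta+d)}$. Since $b\ge6$,

$$V_j\le CM_j/N_j=C\sigma^2(h_*/h_j)^{2d}.$$

Next, $a_Q^2(1+m_Q^4)\le Ca_Q^{2(1-\eta)}\{(1+m_Q)^b/N_j\}^{\eta}$. Hölder's inequality therefore gives

$$V_j\le Ch_j^{(2\beta-d)(1-\eta)}(M_j/N_j)^\eta=C\sigma^2(h_j/h_*)^{\beta-d/2}.$$

Use the first bound when $h_j\ge h_*$ and the second otherwise. This proves (3.3).

Finally, $\|u_j\|_\infty\le CA_j$, and

$$n\|u_j\|_4^4\le C\sum_{Q\in\mathcal Q_j}N_ja_Q^4\le C\sum_{Q\in\mathcal Q_j}a_Q^2m_Q^2\le C(V_j+tA_j^2).$$

Summing the norms of the $u_j$, with the geometric bounds above, proves (3.4). □

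**Lemma 3.3** *In each of $\mathcal P_n$ and $\mathcal G_n$ there is an estimator $\hat g$, with values in a finite subset of $\Sigma^+$, such that for every $f\in\Sigma^+$ the function $f-\hat g$ is small with probability at least $1-Ce^{-t}$.*

**Proof.** We first show that the noise is small at the levels $j\le j_1$. Let $\zeta$ be either $n^{-1}dX-f\,dx$, or $n^{-1/2}v\,dW$ with a nonrandom function $|v|\le C$. At a given level the variables $m_Q(\zeta)$ are independent, and

$$P(m_Q(\zeta)>x)\le C\exp\big(-c\min\{x^2,x\sqrt{N_j}\}\big).$$

These levels have $N_j\ge t$ and contain at most $n\le e^t$ cubes in total. For $K$ large, the first condition in (3.2) thus holds at all of them with probability at least $1-Ce^{-t}$.

The truncated variables $\bar m_Q=m_Q(\zeta)1\{m_Q(\zeta)^2\le Kt\}$ satisfy $E\exp(2c'\bar m_Q^2)\le C$ for some constant $c'>0$. From $e^y\le1+ye^y$ we get

$$E\exp\{c't\,\omega_j(\bar m_Q)\}\le1+\frac{c't}{M_j}E\big[\bar m_Q^b\,e^{c'\bar m_Q^2}\big]\le1+\frac{Ct}{M_j}.$$

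By independence, $P(\sum_Q\omega_j(\bar m_Q)>K')\le e^{-2t}$ for $K'$ large. A union bound over the levels proves the claim.

Now suppose that we observe $F+\zeta$, where $F$ lies in a known bounded subset of $W^\beta_p$ and $\zeta$ is small up to level $j_1$. Take a finite $n^{-1/2}$-net of this subset in $\mathbb L_2$. Select the first element $\hat F$ for which $F+\zeta-\hat F$ is $K''$-small up to level $j_1$, and a fixed element if there is none. For $K''$ large, the element nearest to $F$ qualifies. Hence $F-\hat F$ is small, by Lemma 3.1. This settles the Poisson case.

In $\mathcal G_n$, split $Y$ into independent observations $Y',Y''$ from $\mathcal G_{n/2}$. The preceding construction, applied to $Y'/2$, estimates $\sqrt f$ by some $\hat v$. By (3.4) with $g=1$, we have $n\|\sqrt f-\hat v\|_4^4\le Ct$ with probability at least $1-Ce^{-t}$. On this event the second term on the right of

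$$\hat v\,dY''-\hat v^2dx=f\,dx-(\sqrt f-\hat v)^2dx+(n/2)^{-1/2}\hat v\,dW''$$

is small. Given $Y'$, the third term is noise of the kind treated above. A second application of the construction gives $\hat g$. □

## 4 Exponential inequalities and applications

### 4.1 Coupling on one cube

We use the notation of the second step of Section 2.1, with $N\ge N_*$. Here $g\ge\rho$ has bounded $\gamma$-Hölder norm. This holds uniformly for rescaled restrictions of members of $\Sigma^+$ to dyadic cubes.

Put $T_i=\int e_i\,dX$. Call the coordinate $i$ *discrete* if $e_i$ is an indicator, so that $T_i$ is an integer. Take counting measure on $\mathbb Z$ for the discrete coordinates and Lebesgue measure for the others. Let $\mu_i$ be the image of the product measure under the triangular affine map $T_{\le i}\mapsto S_{\le i}$.

For fixed $i$, write $e=(e_1,\dots,e_i)$ and $\phi=(\phi_1,\dots,\phi_i)$, and define

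$$\Lambda(\lambda)=\int(e^{\lambda\cdot\phi}-1-\lambda\cdot\phi)\,g.$$

The Hessian of $\Lambda$ at zero is the identity, and its third derivatives are uniformly bounded near zero. Its Legendre transform therefore satisfies, for some $c_1\in(0,1)$,

$$\nabla\Lambda^*(x)=x+O(|x|^2),\qquad|x|\le c_1.\tag{4.1}$$

**Lemma 4.1** *If $k_1$ and $N_*$ are large enough, the measure $P(S_{\le i}\in\cdot\,,\Omega)$ has a density with respect to $\mu_i$. For $|y|\le c_1\sqrt N$, it equals a factor not depending on $y$ times*

$$\exp\Big\{-N\Lambda^*(y/\sqrt N)+O\Big(\frac{1+|y|}{\sqrt N}\Big)\Big\}.$$

**Proof.** Let $\lambda=\nabla\Lambda^*(y/\sqrt N)$ and $g_\lambda=ge^{\lambda\cdot\phi}$. The Poisson law $P_\lambda$ with intensity $Ng_\lambda$ satisfies

$$dP_\lambda/dP=\exp\{\sqrt N\lambda\cdot S_{\le i}-N\Lambda(\lambda)\},\qquad E_\lambda S_{\le i}=y .$$

Put $\Gamma_\lambda=\int ee^\top g_\lambda$. Then $\log\det\Gamma_\lambda=\log\det\Gamma_0+O(|\lambda|)$. It is therefore enough to show that $P_\lambda(T_{\le i}\in\cdot\,,\Omega)$ has a continuous density whose value at $E_\lambda T_{\le i}$ is

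$$(2\pi N)^{-i/2}(\det\Gamma_\lambda)^{-1/2}\big(1+O(N^{-1/2})\big).\tag{4.2}$$

We invert $\Psi(\xi)=E_\lambda[\exp(\mathrm i\,\xi\cdot T_{\le i})1_\Omega]$ over the set $\Xi$ of vectors whose discrete coordinates lie in $[-\pi,\pi]$.

We need the van der Corput inequality [18, Proposition 2.1]. If a real polynomial $P$ has a nonconstant coefficient of modulus $D$, then on a fixed cube
$$\Big|\int \exp(\mathrm iP)\,w\Big|\le CD^{-1/\ell}\|w\|_{C^1}.$$
Smoothing $w$ at scale $D^{-1/\ell}$ gives the bound $CD^{-\gamma/\ell}$ for $w$ of bounded $\gamma$-Hölder norm.

For large $\xi\in\Xi$, the polynomial $\xi\cdot e$ has a nonconstant coefficient of size at least $c|\xi|$ on some child $I_l$. On that child,

$$\Big|\int_{I_l}\exp(\mathrm i\,\xi\cdot e)\,g_\lambda\Big|\le C|\xi|^{-\gamma/\ell},\tag{4.3}$$

and the same holds with $1$ in place of $g_\lambda$.

The function $\Psi$ is a product over the children of factors $e^{-\nu}\sum_{m\ge k_1}z^m/m!$. Here $\nu=N\int_{I_l}g_\lambda$, and $z$ is $N$ times the integral in (4.3). Since $|z|\le\nu$, each factor has modulus at most $\min\{1,|z|^{k_1}\}$. Hence
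$$|\Psi(\xi)|\le|\xi|^{-k_1\gamma/(2\ell)}\qquad\text{for }|\xi|>N^{4\ell/\gamma}.$$
For $k_1$ large, $\Psi$ is integrable and this region contributes $O(N^{-k-1})$.

The remaining region has polynomial volume, and $P_\lambda(\Omega^c)\le e^{-cN}$. There we may drop $1_\Omega$. After centering, the integrand becomes

$$\exp\Big\{N\int\big(\exp(\mathrm i\,\xi\cdot e)-1-\mathrm i\,\xi\cdot e\big)g_\lambda\Big\}.$$

The continuous function $\int(1-\cos\xi\cdot e)\,dx$ vanishes on $\Xi$ only at zero. Indeed, vanishing forces $\xi\cdot e$ to be a constant in $2\pi\mathbb Z$ on each child. By (4.3), this function also stays away from zero at infinity. The integrand is thus exponentially small outside any fixed neighbourhood of zero.

In a small neighbourhood, put $\xi=\theta/\sqrt N$. The exponent becomes $-\theta^\top\Gamma_\lambda\theta/2+O(|\theta|^3/\sqrt N)$, and integration gives (4.2). □

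**Lemma 4.2** *Let $c_2\le c_1/2$ be small enough and put $c_3=c_2/4$. Almost surely on $B=\Omega\cap\{|S|\le c_3\sqrt N\}$,*

$$|S-Z|\le C(1+|S|^2)/\sqrt N .$$

**Proof.** Fix $i$. Condition on $\Omega_i$ and on $S_{<i}=y'$, where $|y'|\le c_3\sqrt N$. Put
$$\Delta(y)=(1+|y'|^2+y^2)/\sqrt N.$$
By Lemma 4.1 and (4.1), integrated in the last coordinate, the conditional law of $S_i$ has a density proportional to

$$\varphi(y)e^{\theta(y)},\qquad|\theta(y)|\le C(1+|y|)\Delta(y),\tag{4.4}$$

on $|y|\le c_2\sqrt N$. Here $\varphi=\Phi'$, and $C$ does not depend on $c_2$.

The reference measure is Lebesgue measure, or counting measure on a lattice of span $O(N^{-1/2})$. In the second case, use $U_i$ to spread each atom uniformly over its lattice cell. This preserves (4.4), moves $S_i$ by $O(N^{-1/2})$, and turns (2.3) into the ordinary quantile transform.

We may therefore assume that (4.4) is a Lebesgue density, up to normalization, on an interval $H$ with endpoints $\pm c_2\sqrt N+O(N^{-1/2})$. Let $z(y)$ be the normal quantile corresponding to $y$. We must prove that $|z(y)-y|\le C\Delta(y)$ for $|y|\le c_2\sqrt N/2$.

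Let $y\ge0$, $\Delta=\Delta(y)$ and $\bar\Phi=1-\Phi$. Let $\zeta$ be the excess of a standard normal variable $\mathcal N$ over $y$, given $\mathcal N>y$. It is stochastically smaller than $|\mathcal N|$. On the event $\{y+\zeta\in H\}$,

$$|\theta(y+\zeta)|\le C\Big(\Delta(1+y)+\Delta\zeta+\min\{\zeta^3/\sqrt N,\,2c_2\zeta^2\}\Big).$$

This event has probability at least $1-N^{-1/2}$. For small $c_2$ it follows that

$$\Big|\log E\big[e^{\theta(y+\zeta)}1\{y+\zeta\in H\}\big]\Big|\le C\Delta(1+y+\Delta).$$

The upper estimate uses Cauchy–Schwarz, and the lower one uses Jensen's inequality conditionally on the event. The expectation equals $\int_y^\infty\varphi e^\theta1_H/\bar\Phi(y)$. The case $y=0$ and its mirror image control the normalizing constant in (4.4). Hence

$$|\log\bar\Phi(z(y))-\log\bar\Phi(y)|\le C\Delta(1+y+\Delta).\tag{4.5}$$

For $x\ge0$ we have $\varphi(x)/\bar\Phi(x)\ge c(1+x)$. If $z=z(y)\ge0$, the left side of (4.5) is thus at least $c|z-y|(1+y+|z-y|)$. This gives $|z-y|\le C\Delta$. By symmetry the same holds when $y,z\le0$. In particular, $|z(0)|\le C\Delta(0)$.

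If $z<0\le y$, then $|z|\le|z(0)|$. Also (4.5) remains true with $z(y)$ replaced by zero, which gives $y\le C\Delta$. The remaining case is symmetric. □

**Lemma 4.3** *There is $c_4>0$ with the following property. Suppose that the true intensity is $Ng(1+u)$ with $\|u\|_\infty\le c_4$, and put $m=|ES|$. Then*

$$\sqrt N\,|S-Z|\le C(m^2+\xi)\quad\text{for some }\xi\ge0\text{ with }Ee^\xi\le C.$$

**Proof.** For small $c_4$, we have $m\le c_3\sqrt N/2$. Bernstein's inequality gives $P(|S-ES|>x)\le Ce^{-cx^2}$ for $x\le\sqrt N$. So $|S-ES|^21_B$ has a bounded exponential moment of some fixed order, and Lemma 4.2 proves the claim on $B$.

We also have $P(B^c)\le Ce^{-c_5N}$, where $c_5$ does not depend on $c_4$ once $c_4$ is small. Let $E_0$ refer to $u=0$. The likelihood ratio $\mathcal L$ satisfies $E_0\mathcal L^2=\exp(N\int u^2g)$. For small $\lambda>0$, two applications of Cauchy–Schwarz give

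$$\begin{aligned}E\big[e^{\lambda\sqrt N|S-Z|}1_{B^c}\big]&\le P(B^c)^{1/2}(E_0\mathcal L^2)^{1/4}\big(E_0e^{4\lambda\sqrt N(|S|+|Z|)}\big)^{1/4}\\&\le C\exp\{N(-c_5/2+Cc_4^2+C\lambda^2)\}.\end{aligned}$$

The last line uses (2.4) and the quadratic bound on $\Lambda$ near zero. It is bounded when $c_4$ and $\lambda$ are small. □

### 4.2 The coupled likelihood ratios

Fix $g\in\Sigma^+$. Let $\mathbb P_g$ be the joint law of all the variables in the third step of Section 2.1 when $X$ has intensity $ng$. Sums over $(Q,i)$ run over the retained indices.

Under $\mathbb P_g$, the retained $Z_{Q,i}$ are independent standard normals. To see this, take $1\le j\le J$. The variables from levels below $j$ are functions of the moments $S_{Q,\le k_0}$, $Q\in\mathcal Q_j$, and of the uniforms from those levels. The pairs $(S_{Q,\le k_0},Z_{Q,>k_0})$, $Q\in\mathcal Q_j$, are independent of each other and of those uniforms. By (2.4), level $j$ is thus independent of all earlier levels.

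For $f=g(1+u)\in\Sigma^+$, put $u_{Q,i}=\int u\phi_{Q,i}g$ and

$$\mathcal L=\exp\Big\{\int\log(1+u)\,dX-n\int ug\Big\},\qquad \mathcal L'=\exp\Big\{\sqrt n\sum u_{Q,i}Z_{Q,i}-\frac n2\|u\|_g^2\Big\}.$$

Define $d\mathbb P_f=\mathcal L\,d\mathbb P_g$ and $d\mathbb P'_f=\mathcal L'\,d\mathbb P_g$. Under $\mathbb P_f$, the process $X$ is Poisson with intensity $nf$, and the auxiliary randomization is unchanged. Under $\mathbb P'_f$, the $Z_{Q,i}$ are independent with laws $N(\sqrt n\,u_{Q,i},1)$.

**Theorem 4.4** *If $f,g\in\Sigma^+$ and $f-g$ is small, then $R=\log(\mathcal L/\mathcal L')$ satisfies*

$$\mathbb P_f(|R|>Cr)\le e^{-t},\qquad \mathbb P'_f(|R|>Cr)\le e^{-t}.$$

**Proof.** Expectations and moment norms $\|\cdot\|_{(x)}$ refer to $\mathbb P_f$. We apply Lemma 3.2 with $F=f-g$. In particular, $\|u\|_\infty\le C\psi\le c_4$.

Put $w=u-\Pi^g_{J+1}u$ and $v=\log(1+u)-u+w$. Up to a nonrandom constant,

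$$R=\sum_{j\le J}R_j+\int v\,dX-\sqrt n\sum_{j>J}\sum_{Q\in\mathcal Q_j,\,i}u_{Q,i}Z_{Q,i},\tag{4.6}$$

where

$$R_j=\sum_{Q\in\mathcal Q_j}R_Q,\qquad R_Q=\sqrt n\sum_iu_{Q,i}(S_{Q,i}-Z_{Q,i}).$$

The variable $R_Q$ depends only on the points in $Q$ and on the uniforms attached to $Q$. At a given level, these variables are therefore independent under $\mathbb P_f$ as well. By (3.5), $|ES_Q|\le Cm_Q$. Lemma 4.3 gives

$$|R_Q|\le a_Q\sqrt{N_j}\,|S_Q-Z_Q|\le Ca_Q(m_Q^2+\xi_Q),\qquad Ee^{\xi_Q}\le C .$$

Split $R_Q$ into its truncation to $[-Ca_Qm_Q^2,\,Ca_Qm_Q^2]$ and a remainder of modulus at most $Ca_Q\xi_Q$. For $x\ge1$, there are three contributions to $\|R_j-ER_j\|_{(x)}$.

- The truncated terms in $\mathcal H_j$ contribute at most $CtA_j$, by (3.3).
- The other truncated terms contribute at most $C\sqrt{xV_j}$, by Hoeffding's inequality.
- The remainders are bounded by Bernstein's inequality, with $\sum_Qa_Q^2\le V_j+CtA_j^2$.

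Altogether,

$$\|R_j-ER_j\|_{(x)}\le C\big(\sqrt{xV_j}+(x+t)A_j\big).$$

For the last two terms of (4.6), note that $n\|w\|_2^2\le Cn^{1-2\beta/d}\le C\sigma^2$ and $\|w\|_\infty\le C\psi$. By (3.4), it follows that
$$\|v\|_\infty\le C\psi,\qquad n\|v\|_2^2\le C(\sigma^2+t\psi^2).$$
Bernstein's inequality applies to $\int v\,dX$. The last term is centered normal with variance $n\|w\|_g^2$. Minkowski's inequality and (3.3) now show that $\bar R=R-ER$ satisfies

$$\|\bar R\|_{(x)}\le C\big(\sqrt x\,\sigma+(x+t)\psi\big),\qquad x\ge1.\tag{4.7}$$

It remains to bound the mean. By (4.7) and Markov's inequality, $|\bar R|$ exceeds $C\{t\psi+x(\sigma+\psi)\}$ with probability at most $e^{-x}$, for $x\ge1$. As $\sigma+\psi$ is small, $Ee^{2|\bar R|}\le e^{Cr}$. Since $\mathbb P'_f$ is a probability, $Ee^{-R}=1$. Hence

$$0\le ER=\log Ee^{-\bar R}\le Cr,\qquad Ee^{2|R|}\le e^{Cr}\le e^t .$$

Taking $x=3t$ in (4.7) gives $\mathbb P_f(|R|>Cr)\le e^{-3t}$. Finally, by Cauchy–Schwarz,

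$$\mathbb P'_f(|R|>Cr)=E\big[e^{-R}1\{|R|>Cr\}\big]\le e^{t/2}e^{-3t/2}.\qquad\square$$

## 5 Upper bound

Say that $\mathcal E$ *yields* $\mathcal F$ *at cost* $\varepsilon\ge0$ if some kernel satisfies

$$\mathsf KP_f(A)\le e^\varepsilon\big(P'_f(A)+Ce^{-t}\big)\quad\text{for all } f,A.$$

Under a bounded number of compositions, costs add. It suffices to obtain cost $Cr$. Indeed, $Ce^{Cr-t}\le e^{-t/2}$, and we may then replace $t$ by $2t$, because $r_n(2t)\le3r_n(t)$.

### 5.1 Poisson process and white noise

**Lemma 5.1** *On $\Sigma^+$, the experiments $\mathcal P_n$ and $\mathcal G_n$ yield each other at cost $Cr$.*

**Proof.** First fix $g$, and restrict to those $f$ for which $f-g$ is small, with the constant of Lemma 3.3. By Theorem 4.4,

$$\mathbb P_f(Z\in A)\le e^{Cr}\,\mathbb P'_f(Z\in A)+e^{-t},\qquad \mathbb P'_f(X\in A)\le e^{Cr}\,\mathbb P_f(X\in A)+e^{-t}.$$

The first inequality says that the randomized map $X\mapsto Z$ yields the Gaussian sequence with means $\sqrt n\,u_{Q,i}$ at cost $Cr$.

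For the converse, use the conditional law of $X$ given $Z$ under $\mathbb P_g$. Since $\mathcal L'$ is a function of $Z$, this kernel sends the Gaussian sequence to the law of $X$ under $\mathbb P'_f$. The second inequality then applies.

The experiment $\mathcal G_n$ is equivalent to observing the coordinates on the left of (2.5). They are independent, with unit variance and means $\sqrt n\,\tilde u_{Q,i}$, where $\tilde u=2(\sqrt{1+u}-1)$. By (3.4), the distance between the two sequences of means is

$$D=\sqrt n\,\|u-\tilde u\|_g\le C(\sigma+\sqrt t\,\psi).$$

Under either Gaussian law, its log-likelihood ratio against the other is $N(D^2/2,D^2)$. Passing between them therefore costs $D^2/2+D\sqrt{2t}\le Cr$. This proves the lemma on the restricted set.

To remove the restriction, consider the chain

$$\mathcal P_n\otimes\mathcal P_n\ \longleftrightarrow\ \mathcal P_n\otimes\mathcal G_n\ \longleftrightarrow\ \mathcal G_n\otimes\mathcal G_n .$$

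Each of the four moves leaves one factor unchanged. Compute $\hat g$ from that factor by Lemma 3.3, and apply the kernel attached to $\hat g$ to the other factor. Conditioning on the unchanged factor shows that the move costs $Cr$.

The ends of the chain are exactly equivalent to $\mathcal P_{2n}$ and $\mathcal G_{2n}$. Replacing $n$ by $n/2$ completes the proof. □

### 5.2 Fixed sample size

**Lemma 5.2** *On $\Sigma^{\rm loc}$, the experiment $\mathcal D_n$ yields $\mathcal P_n$ at cost $Ct\psi$. The converse holds at the same cost on every subfamily whose members coincide outside $I$, in particular on $\Sigma$.*

**Proof.** Let $m=2\sqrt{nt}\le n/2$ and $n'\in\{n-m,n\}$. We first show that $\mathcal P_{n'}$ yields $\mathcal P_{n'+m}$ at cost $Ct\psi$.

Split the process into independent halves and compute $\hat g$ from the first. By Lemmas 3.2 and 3.3, $\|\hat g-f\|_\infty\le C\psi$ outside an event of probability $Ce^{-t}$. Add to the second half a Poisson process with intensity $m\hat g$. On the good event, its conditional intensity becomes

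$$(n'/2+m)f\,(1+v),\qquad \|v\|_\infty\le C\psi\sqrt{t/n}.$$

The log-likelihood ratio against $v=0$ is a Poisson integral plus a constant. Its mean and variance are at most $Ct\psi^2$, and its integrand is bounded by $C\psi$. It thus exceeds $Ct\psi$ with probability at most $e^{-t}$. Superposing the halves proves the claim.

Next,
$$P(\mathrm{Poisson}(n-m)>n)\le e^{-t},\qquad P(\mathrm{Poisson}(n+m)<n)\le e^{-t}.$$
Keeping a $\mathrm{Poisson}(n-m)$ number of sample points, and restricting to $I$, shows that $\mathcal D_n$ yields $\mathcal P_{n-m}$ at cost zero.

If $f$ is known outside $I$, we can complete $\mathcal P_{n+m}$ to a Poisson process on $\mathbb R^d$. Selecting $n$ of its points in random order yields $\mathcal D_n$ at cost zero. □

Lemmas 5.1 and 5.2 prove the upper bound in (2.6) and Theorem 2.5.

## 6 Lower bound

Let $3\log n\le t\le c_0n$, and suppose that $\varepsilon$ satisfies (2.7). We prove that $\varepsilon\ge cr$. By (2.2), this also gives the lower bound in (2.6).

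Fix a smooth function $\chi$, compactly supported in $(0,1)^d$, with

$$\int\chi=0,\qquad\int\chi^2=1,\qquad\kappa=\int\chi^3>0 .$$

For two laws with densities $p_0,p_1$, put

$$B(\lambda)=\int\min\{p_0,\lambda p_1\},\qquad H_z=\int p_0^{1-z}p_1^z\quad(0<\operatorname{Re}z<1).$$

The Bayes error for prior odds $\lambda$ is $B(\lambda)/(1+\lambda)$. The identities

$$H_z=z(1-z)\int_0^\infty \frac{B(\lambda)}{\lambda^{z+1}}\,d\lambda,\qquad B(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{\lambda^{1/2+\mathrm i\xi}H_{1/2+\mathrm i\xi}}{1/4+\xi^2}\,d\xi\tag{6.1}$$

can be checked pointwise in $(p_0,p_1)$ and then integrated.

For the hypotheses $f=1$ and $f=1+u$, the Poisson and Gaussian models have

$$\log H_z^P=n\int\{(1+u)^z-1-zu\},\qquad \log H_z^G=-2z(1-z)\,n\int(\sqrt{1+u}-1)^2 .$$

For fixed $z$ and $\|u\|_\infty\le1/2$, Taylor's formula gives

$$\log H_z^P-\log H_z^G=\frac{z(1-z)(1-2z)}{12}\,n\int u^3+O\Big(n\int u^4\Big).\tag{6.2}$$

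### 6.1 One peak

Put $h=(t/n)^{1/(2s+d)}$ and $u(x)=a\psi\,\chi(x/h)$. Since $\psi=h^s$, we have $\|u\|_{\beta,p}\le Ca$. Thus $1+u\in\Sigma$ for a small constant $a>0$. Moreover,

$$n\int u^2=a^2t,\qquad n\int u^3=a^3\kappa\,t\psi,\qquad n\int u^4=O(t\psi^2).$$

For $z\in\{1/4,3/4\}$, the density model has

$$\log H_z^D=n\log\big(1+n^{-1}\log H_z^P\big)=\log H_z^P+O(t^2/n),$$

and $t^2/n\le t\psi^2$.

Choose $z=1/4$ if $\mathcal E=\mathcal D_n$, and $z=3/4$ if $\mathcal E=\mathcal G_n$. For $a$ small, and then $c_0$ small, (6.2) gives

$$\log\big(H_z^{\mathcal E}/H_z^{\mathcal F}\big)\ge ct\psi,\qquad H_z^{\mathcal E}\ge e^{-t/16}.$$

On the other hand, (2.7) implies

$$B^{\mathcal E}(\lambda)\le e^\varepsilon B^{\mathcal F}(\lambda)+\min\{1,\ \lambda,\ (1+\lambda)e^{-t}\}.$$

By the first identity in (6.1), $H_z^{\mathcal E}\le e^\varepsilon H_z^{\mathcal F}+Ce^{-t/4}$. Hence $\varepsilon\ge ct\psi-Ce^{-3t/16}$. Since $e^{-3t/16}\le n^{-9/16}$ and $t\psi\ge n^{-1/2}$, we conclude that

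$$\varepsilon\ge c\,t\psi.\tag{6.3}$$

### 6.2 Many peaks

Divide $I$ into $M=h^{-d}$ cubes of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$, with lower corners $x_l$. Put $N=n/M$ and $\vartheta=a/\sqrt N$. Then $\vartheta\asymp ah^\beta$ and $\sqrt{M/N}\asymp\sigma$.

If $t>M$, then $\sqrt t\,\psi\ge t/\sqrt n\ge\sqrt{M/N}$, and (6.3) already proves the theorem. So assume $t\le M$.

For a small constant $a$, the functions

$$f_\tau(x)=1+\vartheta\sum_{l=1}^M\tau_l\,\chi\Big(\frac{x-x_l}{h}\Big),\qquad\tau\in\{0,1\}^M,$$

belong to $\Sigma$. Let the $\tau_l$ be independent, with odds $\lambda\in\{2,1/2\}$ in favour of $1$. In $\mathcal P_n$ and $\mathcal G_n$, the cubes give independent copies of one binary experiment. Denote its Bayes errors by $\theta^P$ and $\theta^G$.

**Lemma 6.1** *As $n\to\infty$, $\theta^G$ tends to a limit in $(0,1/3]$, and $\sqrt N(\theta^P-\theta^G)$ tends to a nonzero limit with the sign of $\log\lambda$.*

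**Proof.** The standardized distance between the two Gaussian means tends to $a$. This proves the first assertion.

Let $z=1/2+\mathrm i\xi$. For fixed $\xi$, (6.2) gives

$$\sqrt N\,\frac{H_z^P-H_z^G}{z(1-z)}\longrightarrow\frac{a^3\kappa}{12}\,(-2\mathrm i\xi)\,e^{-a^2(1/4+\xi^2)/2}.$$

We justify passing to the limit in the second identity of (6.1). Fix $D>0$. For $|\xi|\vartheta\le D$ and large $n$,

$$\log|H_z^P|\le-N\int\sqrt{1+\vartheta\chi}\,\big\{1-\cos\big(\xi\log(1+\vartheta\chi)\big)\big\}\le-c_D\,\xi^2 .$$

To see the last inequality, note that $\int(1-\cos y\chi)\ge c'_Dy^2$ for $|y|\le D$. Replacing $\log(1+\vartheta\chi)$ by $\vartheta\chi$ changes the cosine by only $O(\xi^2\vartheta^3)$.

The same bound holds for $\log|H_z^G|$. By Taylor's formula, the two exponents differ by $O((1+|\xi|)^3/\sqrt N)$. Dominated convergence therefore applies on $|\xi|\vartheta\le D$. Since $|H_z|\le1$, the remaining range contributes $O(1/D)$ to $\sqrt N(B^P-B^G)$.

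Let $n\to\infty$ and then $D\to\infty$. The limit is a positive multiple of

$$\int_{\mathbb R}(-2\mathrm i\xi)\,e^{\mathrm i\xi\log\lambda-a^2\xi^2/2}d\xi=\frac{2\sqrt{2\pi}}{a^3}\,e^{-(\log\lambda)^2/(2a^2)}\log\lambda .\qquad\square$$

Let $(\mathcal E',\mathcal F')$ be the pair $(\mathcal E,\mathcal F)$ with $\mathcal D_n$ replaced by $\mathcal P_n$. By Lemma 6.1, we can choose $\lambda$ so that the Bayes errors $\theta_+$ in $\mathcal E'$ and $\theta_-$ in $\mathcal F'$ satisfy
$$\theta_+-\theta_-\ge c/\sqrt N.$$

Consider the problem of estimating $\tau$. The loss is one if at least
$$m=\lceil M\theta_++c'\sqrt{tM}\,\rceil$$
coordinates are wrong, and zero otherwise. Here $c'$ is a small constant, so that $m\le M/2$.

The posterior is a product measure. The coordinatewise Bayes rule thus makes the number of errors stochastically smallest, given the data. The Bayes risks are therefore $b(\theta_+)$ and $b(\theta_-)$, where
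$$b(\theta)=P(V\ge m),\qquad V\sim\mathrm{Bin}(M,\theta).$$

Stirling's formula gives

$$b(\theta_+)\ge cM^{-1/2}e^{-Cc'^2t}\ge e^{-t/4},$$

because $M\le C\sqrt n$ and $t\ge3\log n$. For $\theta\le\theta_+$,

$$\frac{d}{d\theta}\log b(\theta)=\frac{E[V-M\theta\mid V\ge m]}{\theta(1-\theta)}\ge4c'\sqrt{tM}.$$

Consequently,

$$\log\frac{b(\theta_+)}{b(\theta_-)}\ge c\sqrt{tM/N}\ge c\sqrt t\,\sigma.\tag{6.4}$$

We may assume $\varepsilon\le t/8$, since otherwise $\varepsilon\ge r$. Then (2.7) and Lemma 5.2 give

$$b(\theta_+)\le e^{\varepsilon+Ct\psi}\,b(\theta_-)+Ce^{-3t/4}.$$

Together with (6.4), this implies

$$\varepsilon+Ct\psi\ge c\sqrt t\,\sigma-Ce^{-t/2}\ge\tfrac c2\sqrt t\,\sigma .$$

By (6.3), the left side is at most $C\varepsilon$. Hence $\varepsilon\ge c(\sqrt t\,\sigma+t\psi)$, and Theorem 2.2 is proved. □
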